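\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\im}{im}
\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[2]{\{#1\mid #2\}}
\newcommand{\BP}{\noindent{\bf Proof. }}
\newcommand{\EP}{\hspace*{\fill}$\blacksquare$\bigskip}

\begin{document}
\begin{frontmatter}

\title{On the well-posedness and Zeno-freeness of multimodal piecewise affine systems with additive inputs}
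\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper is concerned with Filippov solutions of discontinuous piecewise affine systems on arbitrary finite polyhedral partitions, with an additive input that acts on every state equation. First, we prove that four properties are equivalent: Lipschitz dependence of solutions in $W^{1,1}$ on bounded sets of initial states and $L^1$ inputs; right-uniqueness for all inputs that survives small time-varying gain errors; a local one-sided Lipschitz condition in some strictly convex norm; and a matrix condition on the jumps of the vector field. The main part of the last condition is the convergence of products of finitely many oblique projections at each point. Next, we prove that systems with these properties have no Zeno behavior under piecewise analytic inputs. All their solutions are then piecewise analytic, including those that slide along intersections of switching surfaces. An example shows that uniqueness without any robustness requirement is not determined by the jumps.
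\end{abstract}

\begin{keyword}
Piecewise affine systems \sep well-posedness \sep Filippov solutions \sep one-sided Lipschitz condition \sep oblique projections \sep Zeno behavior
\end{keyword}
\end{frontmatter}

\section{Introduction}

A piecewise affine system is obtained by cutting the state space into finitely many polyhedra and prescribing an affine differential equation on each of them. Relay feedback, dry friction and sliding mode control \cite{utkin} lead to such systems, usually with several switching surfaces that intersect and with external signals that drive the motion.

When the vector field jumps between neighboring polyhedra, solutions are commonly understood in the sense of Filippov \cite{filippov,cortes}. They always exist, but two further questions must be answered before the model can be used for analysis or simulation. The first is whether the initial state and the input determine the solution in a stable way. The second is whether a solution can switch infinitely often in finite time, which is known as Zeno behavior.

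Thuan and Camlibel \cite{tc14} studied both questions for two modes and no input. They showed that the one-sided Lipschitz condition, the standard tool for uniqueness, forces the jump to be a constant normal vector. They replaced it by a set of necessary and a set of sufficient conditions, and they posed the extension to general piecewise affine systems with inputs as a problem for further research.

In this paper, we treat any number of modes and any polyhedral partition, with an additive input in every state equation. Our first main result (Theorem~\ref{t:main}) is a necessary and sufficient condition for well-posedness, by which we mean Lipschitz dependence of the solution in $W^{1,1}$ on the data. The condition involves the projections onto the switching hyperplanes along the jumps. It is also equivalent to uniqueness that is robust against small gain errors, and to a local one-sided Lipschitz condition in some strictly convex norm. In the presence of inputs, therefore, the one-sided Lipschitz condition is necessary for robust uniqueness as soon as one gives up the Euclidean norm.

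Our second main result (Theorem~\ref{t:zeno}) says that well-posedness alone excludes Zeno behavior: for piecewise analytic inputs, all solutions of a well-posed system are piecewise analytic. No assumption is made on how a solution meets the switching surfaces. It may graze them to any order, slide on their intersections, and pass through points at which jumps vanish.

Earlier uniqueness results restrict the solution concept or the form of the discontinuity. The papers \cite{imura} on piecewise linear systems and \cite{lootsma} on relay systems admit only solutions that keep one mode for a while after each instant. Filippov solutions are treated in \cite{pogromsky,tc14} and, recently, in \cite{simpson,ivanov}, each time for a single switching surface. Sensitivity to inputs is studied in \cite{sharif} for piecewise constant subgradient flows, whose jumps are normal to the switching surfaces.

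The closest work in method concerns reflection at the boundary of one convex polyhedron, the Skorokhod problem. Dupuis and Ishii \cite{dupuis} obtained Lipschitz continuity from a norm adapted to the reflection directions. Krej\v{c}\'{\i} and Vladimirov \cite{krejci} showed that paracontractivity and transversality of the associated oblique projections suffice for Lipschitz continuity in $W^{1,1}$. Non-uniqueness has been produced by repeating an expanding cycle of reflections on shrinking scales, in examples of Mandelbaum (see \cite{bass}) and of \cite{bernard,bass}. We use all three ideas. The additional difficulties here are the arbitrary partition, the convexification on intersections, the state dependence and vanishing of the jumps, and the necessity of the conditions.

Zeno behavior has been excluded for continuous piecewise analytic, conewise linear and piecewise affine systems in \cite{sussmann,cps,tc11}, and for a class of discontinuous bimodal systems in \cite{tc14}. Continuous piecewise affine systems are well-posed in our sense, so Theorem~\ref{t:zeno} carries the absence of Zeno behavior from this class over to discontinuous multimodal systems.

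Section~\ref{s:systems} introduces the systems and their projections. Section~\ref{s:unique} contains the results on uniqueness and Section~\ref{s:switching} the result on Zeno behavior. The proofs are collected in Section~\ref{s:proofs}, and Section~\ref{s:concl} concludes.

\section{Multimodal piecewise affine systems}\label{s:systems}

Let $\Xi_1,\ldots,\Xi_N$ be closed convex polyhedra, called \emph{regions}, that cover $\R^n$ and have nonempty, pairwise disjoint interiors. Let $f_i(x)=A_ix+e_i$. We study the differential inclusion
\begin{equation}\label{e:sys}
\dot x(t)\in G(x(t))+u(t),\qquad G(x)=\conv\set{f_i(x)}{x\in\Xi_i},
\end{equation}
where the input $u$ is locally integrable with values in $\R^n$. A (Filippov) \emph{solution} is an absolutely continuous function that satisfies \eqref{e:sys} almost everywhere. The mapping $G$ is upper semicontinuous with compact convex values and linear growth. Hence solutions exist for all data and extend to all later times \cite{filippov}.

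We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\norm{\cdot}_{L^1}$ for the integral of the Euclidean norm. The set-valued sign function $\Sgn$, with $\Sgn(0)=[-1,1]$, acts on vectors componentwise.

\begin{example}[Linear systems with several relays]\label{ex:relay}
Let $C$ have full row rank and let $B$ have no zero column. The system
\[
\dot x\in Ax-B\Sgn(Cx)+u
\]
is of the form \eqref{e:sys}, with one region for each orthant of the output $Cx$.
\end{example}

\begin{example}[Friction at a compliant contact]\label{ex:contact}
Let $x_1$ be the height of a body above an elastic floor, $x_2$ its vertical velocity and $x_3$ its horizontal velocity. With a friction coefficient $\mu>0$,
\[
\dot x_1=x_2+u_1,\qquad \dot x_2=\max(-x_1,0)+u_2,\qquad \dot x_3\in-\mu\max(-x_1,0)\Sgn(x_3)+u_3 .
\]
There are three modes. The jump across $x_3=0$ depends on the state and vanishes where the three regions meet.
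\end{example}

We consider two forms of well-posedness, a quantitative and a qualitative one.

\begin{definition}\label{d:wp}
The system \eqref{e:sys} is \emph{well-posed} if for every $r>0$ there is $\Lambda$ such that
\begin{equation}\label{e:wp}
\norm{\dot x-\dot y}_{L^1}\leq\Lambda\big(|x(0)-y(0)|+\norm{u-v}_{L^1}\big)
\end{equation}
for all solutions $x,y$ on $[0,r]$ with inputs $u,v$ such that $|x(0)|$, $|y(0)|$, $\norm{u}_{L^1}$ and $\norm{v}_{L^1}$ are at most $r$.
\end{definition}

\begin{definition}\label{d:robust}
Solutions of \eqref{e:sys} are \emph{robustly right-unique} if for every bounded set $X$ there is $\delta>0$ with the following property. Let $u$ be bounded and measurable, and let $M$ be a measurable matrix function with $|M(t)-I|\leq\delta$. Then any two solutions of
\begin{equation}\label{e:gain}
\dot x(t)\in M(t)G(x(t))+u(t)
\end{equation}
that have the same initial state in $X$ agree on some interval $[0,\epsilon)$.
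\end{definition}

For a norm $\norm{\cdot}$ on $\R^n$ and $z\neq0$, the subdifferential $\partial\norm{z}$ consists of all $\phi$ such that $\phi^Tz=\norm{z}$ and $\phi^Ty\leq\norm{y}$ for all $y$. We call $G$ \emph{one-sided Lipschitz on $U$ in this norm} if there is $\omega$ such that
\begin{equation}\label{e:osl}
\min_{\phi\in\partial\norm{x-y}}\phi^T(v-w)\leq\omega\norm{x-y}
\end{equation}
for all distinct $x,y\in U$, $v\in G(x)$ and $w\in G(y)$. For the Euclidean norm this is the usual notion. A norm is \emph{strictly convex} if its unit sphere contains no segment.

Next, we describe the discontinuities. A \emph{wall} is an intersection $W=\Xi_i\cap\Xi_j$, $i<j$, of dimension $n-1$. Let $c_W$ be its unit normal pointing from $\Xi_i$ to $\Xi_j$, and let $d_W(x)=f_i(x)-f_j(x)$ be its \emph{jump}. Put
\[
D(\xi)=\spn\set{d_W(\xi)}{W\ni\xi},\qquad
K(\xi)=\set{z}{c_W^Tz=0\text{ for all }W\ni\xi\text{ with }d_W(\xi)\neq0}.
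\]
To each point $\xi$ we attach finitely many \emph{jump pairs}. A wall $W\ni\xi$ with $d_W(\xi)\neq0$ contributes the pair $(c_W,d_W(\xi))$. For a wall $W\ni\xi$ with $d_W(\xi)=0$, choose finitely many points $a\in W$ such that the vectors $a-\xi$ generate the tangent cone of $W$ at $\xi$. This wall contributes the pairs $(c_W,d_W(a))$ with $d_W(a)\neq0$. If $c^Td>0$, then
\[
P(c,d)=I-\frac{dc^T}{c^Td}
\]
is the projection onto $\ker c^T$ along $d$. We denote by $\calP(\xi)$ the set of these projections for the jump pairs at $\xi$. The results below hold for every choice of the points $a$.

A \emph{trajectory} of a set $\calP$ of matrices is a sequence with $z_{k+1}=P_kz_k$ and $P_k\in\calP$. We need the following theorem of Vladimirov, Elsner and Beyn.

\begin{lemma}[\cite{veb}]\label{l:veb}
For a finite set $\calP$ of matrices, the following are equivalent:
\begin{enumerate}
\item Every trajectory converges.
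\item There is $\beta$ such that $\sum_k|z_{k+1}-z_k|\leq\beta|z_0|$ for every trajectory.
\item There is a norm such that $\norm{Pz}<\norm{z}$ whenever $P\in\calP$ and $Pz\neq z$.
\end{enumerate}
\end{lemma}

\section{Uniqueness of solutions}\label{s:unique}

The first main result identifies the notions of the previous section with one another.

\begin{theorem}\label{t:main}
For the system \eqref{e:sys}, the following statements are equivalent:
\begin{enumerate}
\item The system is well-posed.
\item Its solutions are robustly right-unique.
\item Every point has a neighborhood on which $G$ is one-sided Lipschitz in some strictly convex norm.
\item At every point $\xi\in\R^n$,
\begin{enumerate}
\item[(a)] each wall $W\ni\xi$ satisfies $d_W(\xi)=0$ or $c_W^Td_W(\xi)>0$,
\item[(b)] $D(\xi)\cap K(\xi)=\{0\}$,
\item[(c)] every trajectory of $\calP(\xi)$ converges.
\end{enumerate}
\end{enumerate}
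\end{theorem}

We prove this in Section~\ref{s:proofs}. Condition (a) says that every jump compresses, and it ensures that $\calP(\xi)$ is defined. Condition (b) removes the ambiguity of the sliding velocity on intersections of walls. Condition (c) governs the interaction of the walls that meet at $\xi$: while a wall separates two nearby solutions, their difference moves along the jump until it is parallel to the wall.

The conditions hold trivially for continuous systems. They also hold when each jump is a nonnegative multiple of the normal, as in Example~\ref{ex:contact}, because the projections are then orthogonal and $D(\xi)\perp K(\xi)$. If the input is confined to a subspace or is absent, the conditions remain sufficient for \eqref{e:wp}, but we do not claim that they are necessary.

When (c) fails by a margin, uniqueness is lost without any gain error.

\begin{theorem}\label{t:nonunique}
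Suppose that (a) holds at every point and that some finite product of matrices from $\calP(\xi)$ has spectral radius greater than one. Then, for some bounded input, the system \eqref{e:sys} has two different solutions with initial state $\xi$.
\end{theorem}

This is also proved in Section~\ref{s:proofs}. Uniqueness may hold in a non-robust way in borderline cases. The next example shows that no condition on the walls and jumps alone can decide those cases.

\begin{example}\label{ex:border}
Let $b_1=(1,-1)^T$, $b_2=(1,1)^T$ and
\begin{align*}
(\dot x_1,\dot x_2)^T&\in-b_1\big(\Sgn(x_1)+\Sgn(x_1+x_3)\big)-b_2\Sgn(x_2)+(u_1,u_2)^T,\\
\dot x_3&=\alpha(|x_1|+|x_2|)+u_3 .
\end{align*}
The walls and jumps do not depend on $\alpha$.

Let $\alpha=0$. Two solutions with the same data have the same third component. The difference $z$ of their first two components satisfies $\dot z=-\mu_1b_1-\mu_2b_2$ with $\mu_jz_j\geq0$. Put $\phi_j=\sgn z_j$ if $z_j\neq0$ and $\phi_j=\sgn\mu_j$ otherwise. Almost everywhere, the derivative of $|z_1|+|z_2|$ equals
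\[
\phi^T\dot z=-|\mu_1|+\mu_1\phi_2-|\mu_2|-\mu_2\phi_1\leq0 .
\]
Thus solutions are unique for every input.

Let $\alpha=1$. For $k\geq20$, put $a=(k+1)^{-2}$ and define $h\leq k^{-3}$ by $a+2h=k^{-2}$. Let $(y_1,y_2)$ run through the polygon
\[
(a,0)\to(-h,a+h)\to(-a-2h,0)\to(0,-a-2h)\to(a+2h,0)
\]
with velocities $-b_1,-b_2,b_1,b_2$. The durations $4a+6h$ are summable, so these loops, taken in the order of decreasing $k$, form a Lipschitz curve that starts at the origin. Let $y_3(t)=\int_0^t(|y_1|+|y_2|)$. Each loop raises $y_3$ by at least $4a^2$. At the start of loop $k$ we therefore have
\[
y_3\geq4\sum_{j\geq k+2}j^{-4}\geq\tfrac43(k+2)^{-3}\geq k^{-3}\geq h .
\]
On the four legs we have $y_1+y_3\geq0$, $y_2\geq0$, $y_1\leq0$ and $y_2\leq0$, respectively. Hence on each leg one relay can supply exactly the required velocity. Let the input cancel the other two relay terms, and let $u_3=0$. Then $y$ is a solution. The zero function is a solution for the same input, since all relay values are admissible at the origin.
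\end{example}

For two familiar classes, Theorem~\ref{t:main} takes a simple form.

\begin{corollary}
A system \eqref{e:sys} with two modes, separated by a hyperplane $W$, is well-posed if and only if its vector field is continuous or $c_W^Td_W$ is a positive constant on $W$.
\end{corollary}

\BP
A nonnegative affine function on a hyperplane is constant, so the stated condition is equivalent to (a). For a single wall, (a) implies (b) and (c).
\EP

\begin{corollary}\label{c:relay}
Consider Example~\ref{ex:relay}, and let $R=CB$ have columns $R_j$. The system is well-posed if and only if $R$ has a positive diagonal and every trajectory of the maps $y\mapsto y-R_jy_j/R_{jj}$ converges. This holds if $R$ is symmetric positive definite, or strictly column diagonally dominant with positive diagonal. For two relays it holds exactly when $R_{11},R_{22}>0$ and $|R_{12}R_{21}|<R_{11}R_{22}$.
\end{corollary}

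\BP
Condition (a) means that $R_{jj}>0$ for all $j$. We have $\calP(\xi)\subseteq\calP(0)$, and $y=Cz$ maps the trajectories of $\calP(0)$ onto those in the statement. The step lengths of $y$ and $z$ are comparable, so (c) is equivalent to the stated convergence by Lemma~\ref{l:veb}. Cycling through an index set $S$ gives a limit $y$ with $y_S=0$ and $y-y_0\in\spn\set{R_j}{j\in S}$. Thus every principal submatrix of $R$ is onto, which gives (b). The two sufficient conditions follow from Lemma~\ref{l:veb} with the norms $(y^TR^{-1}y)^{1/2}$ and $\sum_j|y_j|$. For two relays, each cycle multiplies $y$ by $R_{12}R_{21}/(R_{11}R_{22})$ after the first step.
\EP

\section{Switching behavior}\label{s:switching}

Let $\ell_1,\ldots,\ell_m$ be affine functions whose zero sets are the hyperplanes spanned by the facets of the regions. A \emph{stratum} is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every $\ell_j$. Strata are relatively open convex polyhedra, and every region and wall is a union of strata.

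A \emph{switching time} of a solution is an instant near which the solution does not stay in one stratum. This includes crossing a wall, touching it, and every change from one sliding motion to another. A solution is \emph{Zeno-free} if each compact time interval contains only finitely many switching times.

A function is \emph{piecewise analytic} if, on each side of each instant $t^*$ in its interval of definition, it agrees near $t^*$ with a function that is real-analytic at $t^*$. Examples are the zero input, sampled inputs and the outputs of linear exosystems.

\begin{theorem}\label{t:zeno}
Suppose that the equivalent statements of Theorem~\ref{t:main} hold and that the input is piecewise analytic. Then every solution of \eqref{e:sys} is piecewise analytic and Zeno-free.
\end{theorem}

The proof is given in Section~\ref{s:zenoproof}. The theorem excludes accumulation of switching times from both sides, although solutions are in general not unique in backward time. It applies, for instance, to the relay systems of Corollary~\ref{c:relay}, whatever the matrix $A$ and the number of relays. Read in the other direction, it says that a single Zeno solution of the unforced system implies non-uniqueness for some bounded input and an arbitrarily small gain error.

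\section{Proofs}\label{s:proofs}

Let $L=\max_i|A_i|$. For a stratum $\sigma$, let $T_\sigma$ be the linear space parallel to it, and put
\[
G_\sigma(y)=\conv\set{f_i(y)}{\sigma\subseteq\Xi_i},\qquad y\in\R^n .
\]
Then $G=G_\sigma$ on $\sigma$, and $G_\sigma$ is $L$-Lipschitz in the Hausdorff distance. We often use the following standard fact: if an absolutely continuous function lies in an affine subspace on some set of times, then its derivative is parallel to that subspace at almost all of these times.

An open ball centered at $\xi$ is \emph{small} if it meets only regions that contain $\xi$. A segment is \emph{generic} if its endpoints lie on no hyperplane $\ell_j=0$ and it misses all strata of dimension less than $n-1$. A generic segment changes region at most $m$ times, each time by crossing a wall transversally. Any two regions containing $\xi$ are joined by a generic segment in a small ball, and any wall containing $\xi$ contains the stratum $\sigma$ of $\xi$. Hence
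\begin{equation}\label{e:basic}
\spn\big(G(\xi)-G(\xi)\big)=D(\xi)\quad\text{and}\quad T_\sigma\subseteq K(\xi).
\end{equation}

\begin{lemma}\label{l:segment}
Let $a\in\R^n$, $z\neq0$ and $w\in G(a)$. There is $\tilde w\in G(a+z)$ such that $\tilde w-w=g-s$, where $|g|\leq L|z|$ and $s$ is a finite sum
\begin{equation}\label{e:s}
s=\sum_l\alpha_l\sgn(c_{W_l}^Tz)\,d_{W_l}(x_l)
\end{equation}
with $\alpha_l\geq0$, $\sum_l\alpha_l\leq m$, $x_l\in W_l\cap[a,a+z]$ and $c_{W_l}^Tz\neq0$.
\end{lemma}

\BP
By taking convex combinations, we may assume that $w=f_i(a)$ with $a\in\Xi_i$. The segment $[a',a'+z]$ is generic for almost every $a'\in\Xi_i$. Along it, the vector field changes by at most $L|z|$ in total inside the regions, and by $-\sgn(c_W^Tz)d_W$ at each wall $W$ that is crossed. Now let $a'\to a$ along a sequence for which the list of visited regions is fixed and the crossing points converge.
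\EP

\subsection{Proof of Theorem~\ref{t:main}}

We show that $4\Rightarrow1\Rightarrow2\Rightarrow4$ and $4\Rightarrow3\Rightarrow4$.

\subsubsection{Statement 4 implies statements 3 and 1}

\begin{lemma}\label{l:key}
Assume statement 4. For every $\xi$ there are a small ball $U$ about $\xi$, a strictly convex norm $\norm{\cdot}$ and positive constants $\kappa,\gamma$ with the following properties.
\begin{enumerate}
\item[(i)] For $y\in U$ we have $\R^n=K(y)\oplus D(y)$, and the projection $E(y)$ onto $K(y)$ along $D(y)$ satisfies $|E(y)|\leq\kappa$.
\item[(ii)] $G$ is one-sided Lipschitz on $U$ in the norm $\norm{\cdot}$.
\item[(iii)] If $x,y$ are solutions in $U$ with inputs $u,v$, then $z=x-y$ satisfies, almost everywhere,
\begin{equation}\label{e:diss}
\frac{d}{dt}\norm{z}+\gamma|\dot z|\leq(\kappa+2)\big(L|z|+|u-v|\big).
\end{equation}
\end{enumerate}
\end{lemma}

\BP
We start from the variation norm used in \cite{veb,krejci}. Let $\nu(z)$ be the supremum of $|z_k|+\sum_{j<k}|z_{j+1}-z_j|$ over all $k\geq0$ and all finite trajectories of $\calP(\xi)$ with $z_0=z$. By (c) and Lemma~\ref{l:veb} it is finite, so it is a norm. By construction, $\nu(Pz)+|z-Pz|\leq\nu(z)$ for $P\in\calP(\xi)$. The norm $\norm{z}=4\nu(z)+|z|$ is strictly convex and satisfies $\norm{Pz}+3|z-Pz|\leq\norm{z}$. Choose $\kappa$ with $|z|\leq\norm{z}\leq\kappa|z|$. Then all subgradients satisfy $|\phi|\leq\kappa$.

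Let $(c,d)$ be a jump pair at $\xi$, $P=P(c,d)$, $c^Tz\neq0$ and $\phi\in\partial\norm{z}$. Since $\phi^T(z-Pz)\geq\norm{z}-\norm{Pz}$, we obtain $\sgn(c^Tz)\phi^Td\geq3|d|$. If $d_W(\xi)\neq0$, then $d_W(y)$ is close to $d_W(\xi)$ for $y$ near $\xi$. If $d_W(\xi)=0$, then for $y\in W$ the vector $d_W(y)$ is a nonnegative combination of the jumps that $W$ contributes. Therefore, on a sufficiently small ball $U$,
\begin{equation}\label{e:sign}
\sgn(c_W^Tz)\,\phi^Td_W(y)\geq2|d_W(y)|\quad\text{whenever }y\in W\cap U,\ c_W^Tz\neq0,\ \phi\in\partial\norm{z}.
\end{equation}

(i) Fix $y\in U$, and let $P_1,\ldots,P_q$ be the projections $P(c_W,d_W(y))$ for the walls $W\ni y$ with $d_W(y)\neq0$. If there are none, then $E(y)=I$. Otherwise, integrating \eqref{e:sign} along the segment from $P_lz$ to $z$ gives $\norm{P_lz}+2|z-P_lz|\leq\norm{z}$. The average $\bar P$ of the $P_l$ thus satisfies
\[
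\norm{\bar Pz}+\frac2q\sum_l|z-P_lz|\leq\norm{z}.
\]
Summing along the iterates shows that $\bar P^kz$ converges to a point $Ez$ that is fixed by every $P_l$, that is, $Ez\in K(y)$. The linear map $E$ fixes $K(y)$, and it satisfies $\norm{Ez}\leq\norm{z}$ and $z-Ez\in D(y)$. For $z\in D(y)$ we get $Ez\in D(y)\cap K(y)=\{0\}$ by (b). This proves (i), with $E(y)=E$.

(ii) Let $x,y\in U$, $z=x-y\neq0$, $w_1\in G(x)$ and $w_2\in G(y)$. Choose a point $a$ inside a subsegment of $[y,x]$ that lies in a single stratum. Then $z\in K(a)$ by \eqref{e:basic}. Move $w_1$ and $w_2$ to $G(a)$ by Lemma~\ref{l:segment}. Using \eqref{e:basic} again, we find
\begin{equation}\label{e:decomp}
w_1-w_2\in g-s+D(a),
\end{equation}
where $|g|\leq L|z|$ and $s$ is a sum of the form \eqref{e:s} with $\alpha_l\geq0$, $x_l\in W_l\cap U$ and $c_{W_l}^Tz\neq0$. Take $\phi_0\in\partial\norm{z}$ and put $\phi=E(a)^T\phi_0$. As $E(a)$ fixes $z$ and does not increase $\norm{\cdot}$, we have $\phi\in\partial\norm{z}$. Moreover, $\phi$ annihilates $D(a)$. By \eqref{e:sign},
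\begin{equation}\label{e:oslstrong}
\phi^T(w_1-w_2)\leq\kappa L|z|-2|s| .
\end{equation}
This proves (ii).

(iii) The left side of \eqref{e:diss} vanishes almost everywhere on the set where $z=0$. At almost every other time we can use \eqref{e:decomp} with $w_1=\dot x-u$ and $w_2=\dot y-v$. The function $\tau\mapsto\norm{z(\tau)}-\phi^Tz(\tau)$ has a minimum at the current time, so $\frac{d}{dt}\norm{z}=\phi^T\dot z$. There are only finitely many subspaces $K(a)$, so we may also assume that $\dot z\in K(a)$, that is, $\dot z=E(a)\dot z$. Now \eqref{e:oslstrong} and \eqref{e:decomp} give
\[
\frac{d}{dt}\norm{z}\leq\kappa\big(L|z|+|u-v|\big)-2|s|,\qquad|\dot z|\leq\kappa\big(L|z|+|u-v|+|s|\big).
\]
Hence \eqref{e:diss} holds with $\gamma=2/\kappa$.
\EP

Part (ii) is statement 3. To obtain statement 1, fix $r$. All solutions in Definition~\ref{d:wp} stay in one compact set and have length at most some $r_1$. Cover this set by finitely many balls $U$ from Lemma~\ref{l:key}. Choose $\lambda>0$ such that every ball of radius $3\lambda$ centered in the set lies in one of them. Split $[0,r]$ into at most $r_1/\lambda+1$ intervals on each of which $x$ has length at most $\lambda$. On each interval, \eqref{e:diss} applies as long as $|x-y|\leq\lambda$.

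Write $\Delta=|x(0)-y(0)|+\norm{u-v}_{L^1}$. Gronwall's inequality, used on successive intervals, bounds both $\sup|x-y|$ and $\int|\dot x-\dot y|$ by $\Lambda_1\Delta$ until $|x-y|$ first reaches $\lambda$. Here $\Lambda_1\geq1$ depends only on $r$. If $\Lambda_1\Delta<\lambda$, this level is never reached and \eqref{e:wp} follows. Otherwise, $\norm{\dot x-\dot y}_{L^1}\leq2r_1\leq(2r_1\Lambda_1/\lambda)\Delta$.

\subsubsection{Statement 1 implies statement 2}

Let $X$ lie in the ball of radius $r$ about the origin, let $\Lambda$ be as in \eqref{e:wp}, and choose $\delta\leq1/2$ with $2\delta\Lambda<1$. Let $x,y$ solve \eqref{e:gain} with $x(0)=y(0)\in X$. They solve \eqref{e:sys} with the bounded inputs
\[
u_x=\dot x-M^{-1}(\dot x-u),\qquad u_y=\dot y-M^{-1}(\dot y-u),
\]
and $|u_x-u_y|\leq2\delta|\dot x-\dot y|$. Restrict them to an interval $[0,\epsilon]\subseteq[0,r]$ on which both inputs have $L^1$ norm at most $r$, and continue them with zero input. Then \eqref{e:wp} gives $\int_0^\epsilon|\dot x-\dot y|\leq2\delta\Lambda\int_0^\epsilon|\dot x-\dot y|$. Thus $x=y$ on $[0,\epsilon]$.

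\subsubsection{Each of statements 2 and 3 implies (b)}

Suppose that $0\neq z\in D(\xi)\cap K(\xi)$. The set $G(\xi)-G(\xi)$ is symmetric and convex, and it spans $D(\xi)$. After scaling $z$, we can therefore write $z=w_1-w_2$ with $w_1,w_2\in G(\xi)$. Apply Lemma~\ref{l:segment} to $w_1$ and the segment $[\xi,\xi+tz]$ for small $t>0$. The walls in \eqref{e:s} contain $\xi$ and satisfy $c_{W_l}^Tz\neq0$. Since $z\in K(\xi)$, their jumps vanish at $\xi$, so $s=O(t)$. Let $w(t)$ be the point of $G(\xi+tz)$ nearest to $w_1$. Then
\[
\zeta(t):=w(t)-w_2=z+O(t).
\]
Under statement 3, inequality \eqref{e:osl} at the points $\xi+tz$ and $\xi$ gives $\norm{z}=O(t)$, which is absurd.

For statement 2, put $M=I+(z-\zeta)\zeta^T/|\zeta|^2$ and $u=-Mw_2$. Then $M(t)=I+O(t)$ and $M\zeta=z$. Both the constant $\xi$ and $\xi+tz$ solve \eqref{e:gain} for small $t$, so statement 2 fails.

\subsubsection{Statement 3 implies (a) and (c)}

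Let \eqref{e:osl} hold on an open neighborhood $U$ of $\xi$. Let $y\in U$ be a relative interior point of a wall $W=\Xi_i\cap\Xi_j$, and write $c=c_W$ and $d=d_W(y)$. For $z$ with $c^Tz>0$, apply \eqref{e:osl} to $f_j(y+\epsilon z)\in G(y+\epsilon z)$ and $f_i(y)\in G(y)$. Letting $\epsilon\downarrow0$ gives
\[
\max_{\phi\in\partial\norm{z}}\phi^Td\geq0 .
\]
By continuity, this holds for all $y\in W\cap U$. It says that $\tau\mapsto\norm{z+\tau d}$ is nondecreasing as long as $c^T(z+\tau d)>0$.

If $d\neq0$ and $c^Td\leq0$, this function would be nondecreasing on $(-\infty,0]$, although it tends to infinity as $\tau\to-\infty$. This proves (a). It also follows that, for $d\neq0$ and $P=P(c,d)$, the norm is nondecreasing along the segment from $Pz$ to $z$. By strict convexity and symmetry, $\norm{Pz}<\norm{z}$ whenever $Pz\neq z$. Every element of $\calP(\xi)$ arises in this way, because $d_W(\xi+\epsilon(a-\xi))=\epsilon d_W(a)$ when $d_W(\xi)=0$. Lemma~\ref{l:veb} gives (c).

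\subsubsection{Statement 2 implies (a) and (c)}

Fix $\xi$, and let $\delta<1$ be as in Definition~\ref{d:robust} for a ball $X$ about $\xi$. By shifting time, two solutions of \eqref{e:gain} with the same data agree as long as they stay in $X$.

Suppose that $W=\Xi_i\cap\Xi_j$ contains $\xi$, that $d=d_W(\xi)\neq0$, and that $c_W^Td\leq0$. Put $M=I-\delta c_Wd^T/|d|$. Then $c_W^TMd_W(a)<0$ at some relative interior point $a\in X$ of $W$. With the input $u=-M(f_i(a)+f_j(a))/2$, the two fields at $a$ are $\pm Md_W(a)/2$, and each points into its own region. This gives two different solutions from $a$. Hence (a) holds at every point.

For (c), we show that the input can make the difference of two solutions follow any product of projections approximately.

\begin{lemma}\label{l:realize}
Assume that (a) holds at every point. Let $(c_l,d_l)$, $l=1,\ldots,q$, be jump pairs at $\xi$, and let $M_l$ be invertible matrices with $c_l^TM_ld_l>0$. Put $Q_l=P(c_l,M_ld_l)$, and suppose that $\Pi=Q_q\cdots Q_1$ has spectral radius greater than one. Then, for every neighborhood of $\xi$, there are a bounded input and a measurable gain with values in $\{I,M_1,\ldots,M_q\}$ for which \eqref{e:gain} has two different solutions that start at $\xi$ and stay in this neighborhood.
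\end{lemma}

\BP
\emph{Step 1: one round.} Let $\eta>0$. We claim that for every sufficiently small $z_0\neq0$ there are two solutions $x,y$ of \eqref{e:gain}, with a common input and gain, that lead from $(\xi,\xi+z_0)$ to $(\xi,\xi+z^+)$ in time $O(|z_0|^{1/2})$, where
\begin{equation}\label{e:round}
|z^+-\Pi z_0|\leq\eta|z_0| .
\end{equation}
The input is bounded independently of $z_0$, and the gain switches at most $2q$ times.

Put $\rho=|z_0|^{1/2}$ and $z=y-x$, and let $\eta'>0$. Let $W_l$ be the wall that contributes $(c_l,d_l)$. Choose $\theta_l$ with $\xi+\theta_l$ in the relative interior of $W_l$. If $d_{W_l}(\xi)=0$, choose it so that $|d_{W_l}(\xi+\theta_l)-d_l|\leq\eta'$. For small $\rho$, the point $a_l=\xi+\rho\theta_l$ then satisfies
\[
|d_{W_l}(a_l)-\mu_ld_l|\leq\eta'\mu_l,
\]
where $\mu_l=\rho$ if $d_{W_l}(\xi)=0$ and $\mu_l=1$ otherwise. By convexity of the regions, a ball about $a_l$ with radius proportional to $\rho$ is covered by the two regions adjacent to $W_l$. Write $\theta_l=\theta_l'+\theta_l''$, where neither summand is parallel to any hyperplane $\ell_j=0$.

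For $l=1,\ldots,q$ in turn, $x$ travels from $\xi$ to $a_l$, waits there, and travels back. The estimates below are made while $|z|\leq\Gamma\rho^2$, where $\Gamma=2+\max_l|Q_l\cdots Q_1|$. They show that this bound is never attained.

\emph{Travel.} Let $M=I$. Let $x$ move with velocity $V\theta_l'$ and then $V\theta_l''$, each for a time $\rho/V$, where $V\geq1$ is a constant. On the way back, reverse this path. This motion determines a bounded input, and we let $y$ be any solution for that input. Each $\ell_j(x(t))$ changes at a rate proportional to $V$. Hence $x$ and $y$ lie in a common open stratum outside a set of times of measure $O(\rho^2/V)$. On that set $\dot z$ is bounded independently of $V$, and elsewhere $|\dot z|\leq L|z|$. So $z$ changes by $O(\rho^2/V)$.

\emph{Waiting.} Let $W_l=\Xi_i\cap\Xi_j$. If $c_l^Tz=0$, do not wait. If $c_l^Tz>0$, use the gain $M_l$ and the input $-M_lf_i(a_l)$. Then $x=a_l$ is a solution, and we let $y$ follow mode $j$ until $c_l^Tz=0$. In this phase
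\[
\dot z=-M_ld_{W_l}(a_l)+M_lA_jz=-\mu_l\big(M_ld_l+O(\eta'+\rho)\big).
\]
Since $c_l^TM_ld_l>0$, the phase lasts $O(\rho^2/\mu_l)=O(\rho)$. It replaces $z$ by $Q_lz+O((\eta'+\rho)\rho^2)$, and $z$ stays within the same error of the segment between these points. The case $c_l^Tz<0$ is the same with $i$ and $j$ interchanged.

Choosing first $\eta'$ small, then $V$ large, and then $\rho$ small proves the claim.

\emph{Step 2: iteration.} Split $\R^n$ into the $\Pi$-invariant subspace for the eigenvalues of modulus greater than one and its invariant complement, and write $z=z_{\rm u}+z_{\rm s}$ accordingly. There are norms on these subspaces and numbers $\lambda_{\rm u}>\lambda>\lambda_{\rm s}>1$ such that $\norm{\Pi z_{\rm u}}\geq\lambda_{\rm u}\norm{z_{\rm u}}$ and $\norm{\Pi z_{\rm s}}\leq\lambda_{\rm s}\norm{z_{\rm s}}$. Fix $\eta$ so small that, by \eqref{e:round}, a round preserves the cone $\norm{z_{\rm s}}\leq\norm{z_{\rm u}}$ and multiplies $\norm{z_{\rm u}}$ there by at least $\lambda$.

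Fix a small $\epsilon>0$. For large $k$, start with a difference of length $1/k$ in the cone, and perform rounds until one ends with $|z|\geq\epsilon$. By summing a geometric series, a round that starts with difference $z$ ends by time $O(|z|^{1/2})$, uniformly in $k$. All rounds therefore end before a common time $T=O(\epsilon^{1/2})$. Continue up to $T$ with $M=I$ and $u=0$. We obtain solutions $x_k,y_k$ with gains $M^{(k)}$ and uniformly bounded inputs $u_k$. They stay within $O(\epsilon^{1/2})$ of $\xi$, and $\max|x_k-y_k|\geq\epsilon$.

A round that ends after a time $\tau>0$ starts with $|z|$ at least a constant times $\tau^2$. So the number of switchings of $M^{(k)}$ on $[\tau,T]$ is bounded independently of $k$. Along a subsequence, $M^{(k)}\to M$ almost everywhere, $u_k\to u$ weakly in $L^2$, and $x_k\to x$, $y_k\to y$ uniformly with weakly convergent derivatives. The selections $(M^{(k)})^{-1}(\dot x_k-u_k)\in G(x_k)$ converge weakly to $M^{-1}(\dot x-u)$. Since $G$ is upper semicontinuous with compact convex values, $x$ solves \eqref{e:gain}, and likewise $y$. Finally, $x(0)=y(0)=\xi$ and $\max|x-y|\geq\epsilon$.
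\EP

We now prove (c), assuming that $\calP(\xi)$ is not empty. Decrease $\delta$ so that $c^TMd>0$ for all jump pairs $(c,d)$ at $\xi$ and all $M$ with $|M-I|\leq\delta$. The projections $P(c,Md)$ form a compact set $\mathcal Q$. By statement 2 and Lemma~\ref{l:realize}, all finite products from $\mathcal Q$ have spectral radius at most one.

Let $K_0$ be the intersection of the spaces $\ker c^T$ over the jump pairs. The elements of $\mathcal Q$ fix $K_0$, and they act irreducibly on $\R^n/K_0$. Indeed, an invariant subspace that contains some $z$ with $c^Tz\neq0$ contains $z-P(c,Md)z$, hence $Md$, for all admissible $M$, and these vectors span $\R^n$. A compact irreducible set of matrices whose products all have spectral radius at most one is nonexpansive in some norm \cite{berger,elsner}. So there is a seminorm $\nu$ with kernel $K_0$ such that $\nu(Qz)\leq\nu(z)$ for $Q\in\mathcal Q$. Choose $\lambda_0>0$ with $\nu(z)\geq\lambda_0\dist(z,K_0)$.

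Let $(c,d)$ be a jump pair, let $c^Tz>0$, and let $\phi$ be a subgradient of $\nu$ at $z$. Then $\phi\perp K_0$ and $\phi^Tz=\nu(z)$, so $|\phi|\geq\lambda_0$. From $\phi^T(z-Qz)\geq\nu(z)-\nu(Qz)\geq0$ we get $\phi^TMd\geq0$ for all admissible $M$. The choice $M=I-\delta\phi d^T/(|\phi||d|)$ yields $\phi^Td\geq\delta\lambda_0|d|$. Integrating along the segment from $Pz$ to $z$, and using symmetry, we obtain
\[
\nu(Pz)+\delta\lambda_0|z-Pz|\leq\nu(z)\qquad\text{for all }P\in\calP(\xi),\ z\in\R^n .
\]
Every trajectory of $\calP(\xi)$ thus has finite length and converges. This completes the proof of Theorem~\ref{t:main}.
\EP

\subsection{Proof of Theorem~\ref{t:nonunique}}

Apply Lemma~\ref{l:realize} with $M_1=\cdots=M_q=I$.
\EP

\subsection{Proof of Theorem~\ref{t:zeno}}\label{s:zenoproof}

Let $x$ be a solution and fix an instant, which we take to be $0$. Let $J$ be either $(0,\epsilon)$ or $(-\epsilon,0)$, where $\epsilon$ will be decreased when needed. On $J$, the input agrees with a function that is analytic at $0$, again denoted by $u$. We show that the same is true for $x$. Each $\ell_j(x(t))$ then has constant sign on $J$ near $0$, and the theorem follows by compactness.

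Let $U$, $\norm{\cdot}$, $\kappa$, $\gamma$ and $E$ be given by Lemma~\ref{l:key} for $\xi=x(0)$, and let $x(J)\subseteq U$. By \eqref{e:basic}, for $y\in\sigma\cap U$ the projection $E(y)$ fixes $T_\sigma$ and annihilates $G(y)-G(y)$. Hence
\begin{equation}\label{e:trans}
|w_1-w_2|\leq\kappa\dist\big(w_2,G(y)+u(t)\big)\quad\text{if }w_1,w_2\in T_\sigma\text{ and }w_1\in G(y)+u(t).
\end{equation}
We also need an elementary fact on polytopes that move analytically.

\begin{lemma}\label{l:nearest}
Let $a_1,\ldots,a_q$ be vector functions that are analytic at $0$. There are functions $\lambda_i$, analytic at $0$, such that for small $t\in J$ the numbers $\lambda_i(t)$ are convex weights and $\sum_i\lambda_i(t)a_i(t)$ is the point of $\conv\{a_1(t),\ldots,a_q(t)\}$ nearest to the origin.
\end{lemma}

\BP
For each $t$, the nearest point is the orthogonal projection of the origin onto the affine hull of an affinely independent subfamily, with nonnegative barycentric coordinates. These coordinates are rational functions of the $a_i(t)$. Whether a given subfamily has this property is decided by the signs of finitely many meromorphic functions of $t$, and these signs are constant on $J$ near $0$. So one subfamily serves for all small $t\in J$. Its coordinates are meromorphic and bounded on $J$, hence analytic at $0$.
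\EP

In particular, if the distance from the origin to this polytope is $O(|t|^k)$ along a sequence $t\to0$ in $J$, then it is $O(|t|^k)$ on $J$. If this holds for all $k$, the distance vanishes on $J$ near $0$.

\subsubsection{Jumps of the velocity}

The function $x(\cdot+h)$ is a solution whose state and input differ from $x$ and $u$ by $O(h)$. Integrating \eqref{e:diss} gives $\int|\dot x(t+h)-\dot x(t)|\,dt=O(h)$. Thus $\dot x$ has a representative of bounded variation, with one-sided limits $\dot x(t\pm)$ at every $t\in J$. We claim that
\begin{equation}\label{e:jump}
\norm{\dot x(t+)-w}+\gamma|\dot x(t+)-\dot x(t-)|\leq\norm{\dot x(t-)-w}\quad\text{if }x(t)\in\sigma\text{ and }w\in T_\sigma .
\end{equation}
To see this, put $y(\tau)=x(\tau+h)-hw$ for $\tau\in[t-h,t]$ and small $h>0$. The shift by $hw$ does not change those $\ell_j$ that vanish at $x(t)$, and the other $\ell_j$ keep their signs. So $y(\tau)$ and $x(\tau+h)$ lie in the same stratum, and $y$ is a solution for an input $u+O(h)$. For $z=y-x$, inequality \eqref{e:diss} gives
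\[
\norm{z(t)}+\gamma|z(t)-z(t-h)|\leq\norm{z(t-h)}+O(h^2).
\]
As $h\downarrow0$, we have $z(t)/h\to\dot x(t+)-w$ and $z(t-h)/h\to\dot x(t-)-w$. This proves \eqref{e:jump}.

\subsubsection{An asymptotic expansion}

Call $t\in J$ \emph{regular} if $\dot x(t)=\dot x(t\pm)$ and this vector lies both in $G(x(t))+u(t)$ and in $T_\sigma$, where $\sigma$ is the stratum of $x(t)$. Almost all times are regular. Call a stratum \emph{recurrent} if it contains $x(t)$ for regular times arbitrarily close to $0$. We may assume that only recurrent strata occur at regular times.

We show by induction that for each $k\geq0$ there is a polynomial $p_k$ of degree at most $k$ with $p_k(0)=\xi$ and
\begin{equation}\label{e:exp}
\dot x(t)=\dot p_k(t)+O(|t|^k)\ \text{ at regular times},\qquad\text{hence}\qquad x(t)=p_k(t)+O(|t|^{k+1}).
\end{equation}
For $k=0$, take $p_0=\xi$. Assume \eqref{e:exp} for some $k$, and let $\sigma$ be recurrent.

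At regular times with $x(t)\in\sigma$, the vector $\dot x(t)\in T_\sigma$ lies within $O(|t|^{k+1})$ of the polytope $G_\sigma(p_k(t))+u(t)$. Apply Lemma~\ref{l:nearest} to the orthogonal projection of this polytope onto $T_\sigma^\perp$. The resulting weights select a point of the polytope. Its component $w_\sigma(t)$ in $T_\sigma$ is analytic at $0$ and satisfies
\[
\dist\big(w_\sigma(t),G_\sigma(p_k(t))+u(t)\big)=O(|t|^{k+1})\quad\text{on }J .
\]
By \eqref{e:trans}, $\dot x(t)=w_\sigma(t)+O(|t|^{k+1})$ at regular times with $x(t)\in\sigma$. Comparing with \eqref{e:exp}, we see that the analytic function $w_\sigma-\dot p_k$ equals $t^kv_\sigma+O(|t|^{k+1})$ for a constant vector $v_\sigma$. Consequently,
\[
V(t)=t^{-k}\big(\dot x(t)-\dot p_k(t)\big)
\]
and its one-sided limits lie within $O(|t|)$ of the finite set of vectors $v_\sigma$. For small $t\in J$, let $v(t\pm)$ be the element of this set nearest to $V(t\pm)$. Since $V$ has one-sided limits everywhere, $v$ is a step function on compact subintervals.

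Each $\ell_j(p_k(t))$ is a polynomial of degree at most $k$. If it is not identically zero, then $\ell_j(x(t))\neq0$ for small $t\in J$, by \eqref{e:exp}. So every $\ell_j$ that vanishes at $x(t)$ vanishes identically along $p_k$, and $\dot p_k(t)$ is parallel to the stratum of $x(t)$. We can therefore use \eqref{e:jump} with $w=\dot p_k(t)$. After division by $|t|^k$, it gives
\[
\norm{v(t+)}+\gamma|v(t+)-v(t-)|\leq\norm{v(t-)}+O(|t|).
\]
For small $t$, every change of $v$ thus strictly lowers $\norm{v}$. As $v$ takes finitely many values, it is constant on $J$ near $0$. This proves \eqref{e:exp} for $p_{k+1}(t)=p_k(t)+vt^{k+1}/(k+1)$.

The polynomials $p_k$ are the truncations of one formal power series $\hat x$.

\subsubsection{Convergence of the expansion}

Each series $\ell_j(\hat x)$ is zero or has a leading term. Hence there is a stratum $\sigma_0$ such that, for each large $k$, we have $p_k(t)\in\sigma_0$ for small $t\in J$. The nonzero signs that define $\sigma_0$ are shared by $x(t)$ for small $t\in J$. So $\sigma_0$ lies in the closure of every recurrent stratum $\sigma$, which gives
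\begin{equation}\label{e:incl}
T_{\sigma_0}\subseteq T_\sigma\quad\text{and}\quad G_\sigma(y)\subseteq G_{\sigma_0}(y)\text{ for all }y.
\end{equation}
By \eqref{e:exp} and \eqref{e:incl}, for large $k$ and small $t\in J$ there are convex weights $\lambda_i(t)$, supported on the regions containing $\sigma_0$, such that
\begin{equation}\label{e:approx}
\sum_i\lambda_if_i(p_k)+u=\dot p_k+r_k,\qquad r_k=O(|t|^k).
\end{equation}

For a wall $W\supseteq\sigma_0$, the affine function $c_W^Td_W$ is nonnegative on the relatively open set $\sigma_0$. It is therefore either positive throughout $\sigma_0$ or identically zero there. By (a), the space $K(y)$ is the same for all $y\in\sigma_0$. Let $Z$ be a matrix of full row rank with this kernel, and let $H(y)$ have the columns $d_W(y)$, $W\supseteq\sigma_0$. By Lemma~\ref{l:key}(i), $\R^n=\ker Z\oplus\im H(y)$ for every $y\in\sigma_0$. Thus the polynomial $q=\det(ZHH^TZ^T)$ is positive on $\sigma_0$, and
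\[
E=I-HH^TZ^T(ZHH^TZ^T)^{-1}Z\quad\text{on }\sigma_0 .
\]
(If $K(y)=\R^n$, read $E=I$ and $q=1$.) We regard $E$ as a rational function with denominator $q$ on the affine hull of $\sigma_0$.

By the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{bcr}, on bounded subsets of $\sigma_0$ the polynomial $q$ is at least a positive constant times a power of $\prod_j|\ell_j|$. Here the product runs over the $\ell_j$ that do not vanish on $\sigma_0$. The order of $q(p_k(t))$ at $t=0$ is therefore bounded independently of $k$. It follows that this order has a fixed value $o$ for all large $k$.

Define the sliding vector field
\[
F(t,y)=E(y)\big(f_i(y)+u(t)\big).
\]
By \eqref{e:basic}, it does not depend on the choice of the region $\Xi_i\supseteq\sigma_0$. Since $E(y)$ fixes $\dot p_k\in T_{\sigma_0}$, equation \eqref{e:approx} gives
\[
F(t,y)=\dot p_k+E(y)\Big(r_k+\sum_i\lambda_iA_i(y-p_k)\Big).
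\]
We have $|E(p_k)|\leq\kappa$, and the derivative of $E$ along $\sigma_0$ at $p_k(t)$ is $O(|t|^{-2o})$. For large $k$ we conclude that
\begin{equation}\label{e:F}
F(t,p_k)=\dot p_k+O(|t|^k),\qquad\partial_yF(t,p_k)=O(1).
\end{equation}
Both left sides are meromorphic in $t$, so they are analytic at $0$. Letting $k\to\infty$ in the first relation shows that $\hat x$ is a formal solution of $\dot y=F(t,y)$.

Fix a large $k\geq3o+2$. The function $(t,y)\mapsto t^oF(t,p_k(t)+t^{o+1}y)$, with $y\in T_{\sigma_0}$, is analytic near $(0,0)$. Expand it to first order in $y$ and substitute $y=t^{k-o-1}z$. This gives
\[
F(t,p_k+t^kz)=F(t,p_k)+t^k\partial_yF(t,p_k)z+t^{2k-3o-2}S_0(t,z)
\]
with $S_0$ analytic. By \eqref{e:F}, the right side equals $\dot p_k+t^kS(t,z)$, where $S$ is analytic near $(0,0)$. Extend $S$ to $z\in\R^n$ by composing it with a projection onto $T_{\sigma_0}$. Writing $\hat x=p_k+t^k\hat z$, we get
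\[
t\frac{d\hat z}{dt}+k\hat z=tS(t,\hat z),\qquad\hat z(0)=0 .
\]
This equation is of Briot--Bouquet type, and the classical majorant argument applies. The coefficient of $t^j$ in $\hat z$ is $1/(j+k)$ times that in $tS(t,\hat z)$, which involves only earlier coefficients. Let $S^*$ be obtained from $S$ by replacing all Taylor coefficients by their absolute values. By induction, $\hat z$ is majorized componentwise by the solution of $z=tS^*(t,z)$, $z(0)=0$, which is analytic by the implicit function theorem. Hence $\hat x$ converges near $0$.

\subsubsection{The solution equals its expansion}

Let $y$ be the analytic function defined by $\hat x$. By \eqref{e:exp}, both $x-y$ and, at regular times, $\dot x-\dot y$ are $O(|t|^k)$ for every $k$. Let $\sigma$ be recurrent. Along a sequence $t\to0$, the distance from $\dot y$ to $G_\sigma(y)+u$ is then $O(|t|^k)$ for every $k$. By Lemma~\ref{l:nearest},
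\[
\dot y(t)\in G_\sigma(y(t))+u(t)\quad\text{for all small }t\in J .
\]
Moreover, $\dot y(t)\in T_{\sigma_0}\subseteq T_\sigma$ by \eqref{e:incl}. Now \eqref{e:trans} yields
\[
|\dot x(t)-\dot y(t)|\leq\kappa L|x(t)-y(t)|
\]
at all small regular times. This estimate can be integrated in either direction of time. Since $x(0)=y(0)$, Gronwall's inequality gives $x=y$ on $J$ near $0$.
\EP

\section{Conclusions}\label{s:concl}

We considered piecewise affine systems with any number of modes and an additive input in every state equation. For these systems, well-posedness in $W^{1,1}$, robust right-uniqueness and the local one-sided Lipschitz condition in a strictly convex norm are the same property, and it is characterized by the jumps of the vector field. This property excludes Zeno behavior for all piecewise analytic inputs.

We have not characterized uniqueness that is not robust, which by Example~\ref{ex:border} depends on more than the jumps, and we have not given a decision procedure for condition (c). Other natural problems are to find necessary conditions when the input acts in only a few directions, and to bound the number of switchings uniformly in the initial state.

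\begin{thebibliography}{99}

\bibitem{bass} R.F. Bass, K. Burdzy, Uniqueness for the Skorokhod problem in an orthant: critical cases, arXiv:2407.05140, 2024.

\bibitem{berger} M.A. Berger, Y. Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992) 21--27.

\bibitem{bernard} A. Bernard, A. El Kharroubi, R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\R^n$, Stochastics Stochastics Rep. 34 (1991) 149--167.

\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{cps} M.K. Camlibel, J.-S. Pang, J. Shen, Conewise linear systems: non-Zenoness and observability, SIAM J. Control Optim. 45 (2006) 1769--1800.

\bibitem{cortes} J. Cort\'es, Discontinuous dynamical systems, IEEE Control Syst. Mag. 28 (3) (2008) 36--73.

\bibitem{dupuis} P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991) 31--62.

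\bibitem{elsner} L. Elsner, The generalized spectral-radius theorem: an analytic-geometric proof, Linear Algebra Appl. 220 (1995) 151--159.

\bibitem{filippov} A.F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

\bibitem{imura} J. Imura, A.J. van der Schaft, Characterization of well-posedness of piecewise-linear systems, IEEE Trans. Automat. Control 45 (2000) 1600--1619.

\bibitem{ivanov} M. Ivanov, Differential inclusions and the chattering phenomenon, arXiv:2610.03561, 2026.

\bibitem{krejci} P. Krej\v{c}\'{\i}, A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, Z. Anal. Anwend. 20 (2001) 817--844.

\bibitem{lootsma} Y.J. Lootsma, A.J. van der Schaft, M.K. Camlibel, Uniqueness of solutions of linear relay systems, Automatica 35 (1999) 467--478.

\bibitem{pogromsky} A.Yu. Pogromsky, W.P.M.H. Heemels, H. Nijmeijer, On solution concepts and well-posedness of linear relay systems, Automatica 39 (2003) 2139--2147.

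\bibitem{sharif} A. Sharifnassab, J.N. Tsitsiklis, S.J. Golestani, Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems, arXiv:1807.08139, 2018.

\bibitem{simpson} D.J.W. Simpson, Refracting Filippov systems: sliding dynamics without sliding regions, arXiv:2603.10333, 2026.

\bibitem{sussmann} H.J. Sussmann, Bounds on the number of switchings for trajectories of piecewise analytic vector fields, J. Differential Equations 43 (1982) 399--418.

\bibitem{tc11} L.Q. Thuan, M.K. Camlibel, Continuous piecewise affine dynamical systems do not exhibit Zeno behavior, IEEE Trans. Automat. Control 56 (2011) 1932--1936.

\bibitem{tc14} L.Q. Thuan, M.K. Camlibel, On the existence, uniqueness and nature of Carath\'eodory and Filippov solutions for bimodal piecewise affine dynamical systems, Systems Control Lett. 68 (2014) 76--85; arXiv:1204.4874.

\bibitem{utkin} V.I. Utkin, Sliding Modes in Control and Optimization, Springer, 1992.

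\bibitem{veb} A. Vladimirov, L. Elsner, W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, Linear Algebra Appl. 312 (2000) 125--134.

\end{thebibliography}
\end{document}
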